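\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}

\title{Three Tokens Force Exponential Feature Rank\\
for Every Fixed Number of Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can extra heads postpone the cost of comparison in nonnegative kernel
attention?  For Min-IP on $m$-bit tokens, Opazo proved that one head needs
exponential feature rank at length three, and that $H$ heads need it at length
$H+2$.  We show that the threshold is three for every fixed $H$, which settles
the multihead question left open there.  The bound also covers a growing number
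of heads.  For $H\le\sqrt m$, the logarithm of the optimal total rank at length
three is $m/H$ up to factors $O(\log^2m)$, and polynomial total rank requires
$\Omega(m/\log^3m)$ heads.  The lower bounds allow arbitrary values, exact
arithmetic, and position-dependent maps.  For one head, the optimal rank was
known to lie between $2^{0.186m}$ and $2^m$.  We lower the upper bound to
$2^{0.201m}$.  That construction has a positive kernel but signed feature
coordinates, and the signs are necessary: nonnegative coordinates require
$2^{0.224m}$ features.
\end{abstract}

\section{Introduction}

Kernel attention replaces pairwise softmax scores by inner products of feature
vectors, so that one summary of the sequence serves all queries
\citep{katharopoulos,performer}.  A natural test of this summary is whether a
query can use it to compare two other tokens.  \citet{opazo} studies this with
the \emph{Min-IP} task.  On input $X=(x_1,\ldots,x_n)$ with $x_i\in\bits^m$,
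position $i$ must report its smallest \emph{overlap}
\[
 t_i(X)=\min_{1\le j\le n}\ip{x_i}{x_j}.
\]

The main theorem of that paper is a transition for one head.  Rank one is
enough for two tokens, while for three tokens the optimal rank lies between
$2^{(c_3-o(1))m}$ and $2^m$, where $c_3=1-\log_2(1+4^{-1/5})=0.186\ldots$.
For $H$ heads, the same paper obtains an exponential bound at length $H+2$.
It leaves open the true length threshold for several heads and the true
exponent for one head.

The length $H+2$ comes from a degree count.  After the $H$ denominators are
cleared, a finite difference over $H+1$ positions removes the unknown values.
This leaves room for each new head to handle one more token cheaply.  We prove
that it cannot: two candidates are already exponentially hard for any fixed
number of heads.  Our proof takes differences across overlap levels and needs
only two source positions.

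Extra heads do help in a different way.  They can divide the range of overlaps
among themselves, which divides the exponent by nearly $H$.  Our lower bound
shows that this saving is optimal up to logarithmic factors.

\paragraph{Contributions.} We prove:
\begin{itemize}
 \item The length-two/length-three transition for every fixed number of heads,
 with a lower bound that stays superpolynomial for $o(m/\log^3m)$ heads.
 \item A multihead construction that matches the exponent up to
 polylogarithmic factors for all $H\le\sqrt m$.
 \item A one-head construction that confines the exponent to $[0.186,0.201]$,
 and a lower bound of $0.224$ for nonnegative feature maps.
\end{itemize}

\section{Task and architecture}
\label{sec:setup}

We use the model of \citet{opazo}.  Head $h$ has feature maps
$\phi_{Q,h},\phi_{K,h}:\bits^m\to\R^{r_h}$ whose kernel
$\alpha_h(x,z)=\ip{\phi_{Q,h}(x)}{\phi_{K,h}(z)}$ is nonnegative.
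At a position holding $x$, one layer with $H$ heads predicts
\begin{equation}
 F_x(X)=\beta(x)+\sum_{h=1}^H
 \frac{\sum_j\alpha_h(x,x_j)\,w_h(x)^\top v_h(x_j)}{\sum_j\alpha_h(x,x_j)}.
 \label{eq:model}
\end{equation}
The sums include the query's own token, and all denominators must be positive.
In particular $r_h\ge1$.  The values $v_h$, readout weights $w_h$, and bias
$\beta$ are unrestricted.  With one-hot values, $w_h(x)^\top v_h(z)$ can be any
real function of $(x,z)$.

A model is \emph{correct at length $n$} if $|F_{x_i}(X)-t_i(X)|<1/2$ at every
position of every input of exactly that length.  Its \emph{total rank} is
$R=\sum_hr_h$.  Let $R^\star(m,H)$ be the least total rank of an $H$-head model
that is correct at length three.  Our constructions are correct at lengths one
and two as well.

We write $\Delta$ for Hamming distance, $|x|$ for Hamming weight, $\bar x$ for
the complement of $x$, and $H_2$ for binary entropy.  Logarithms without a base
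are natural.

\section{A three-token separation for every number of heads}
\label{sec:lower}

At lengths one and two, a single rank-one head is exact
\citep[Theorem~1]{opazo}.  The following bound shows that the next length is
hard for every fixed head count.

\begin{theorem}[Three-token transition for any head count]
\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $m\ge2$, $H\ge1$, and
$n\ge3$, every $H$-head model correct at length $n$ satisfies
\[
 \sum_{h=1}^H\log_2(1+r_h)\ge\frac{c\,m}{\min\{32^H,\ \log^2m\}}.
\]
The same holds if all maps depend on position and correctness is required only
at one position that sees at least two others, such as a final causal query.
\end{theorem}

Thus $R^\star(m,H)=2^{\Theta_H(m)}$ for each fixed $H$.  Uniformly in $H$, some
head has $\log_2(1+r_h)\ge cm/(H\log^2m)$.  In particular, polynomial total rank
forces $H=\Omega(m/\log^3m)$.

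\subsection{Why two source positions are enough}

Fix the query and let $y,z$ be the two candidates.  Each head denominator is a
function of $y$ plus a function of $z$.  Their product therefore expands as
\[
 D(y,z)=\sum_{I\subseteq[H]}\gamma_If_I(y)g_I(z),
\]
with nonnegative terms.  In each term of $F\cdot D$, at most one of the two
candidates contributes a value.  The other contributes only some $f_I$ or $g_I$.
As the query varies, these functions stay in fixed spaces of dimension
$d=\prod_h(1+r_h)$.  Any product test orthogonal to those spaces removes all
values, however large they are.

Now average over candidates with given overlaps.  After a rescaling, and for a
suitable query, the averages of $f_I$ and $g_I$ behave like polynomials with
$O(\log d)$ zeros near the middle of the overlap range.  If $\log d$ is small,
the averaged denominator is almost constant near some point where the two
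overlaps agree.  The averaged numerator must then reproduce the corner of the
function $\min$ there.

We rule this out in two ways.  For few heads, the corner has too large a matrix
rank on a short window.  For many heads, we build a test that detects the corner
and annihilates low-degree polynomials.  These give the two terms in the
minimum.  Appendix~\ref{app:lower} contains the full argument.

\section{Trading heads for rank}
\label{sec:trade}

Theorem~\ref{thm:lower} bounds a sum of logarithms, so it permits $H$ heads to
share the exponent.  They can in fact do so.

\begin{theorem}[Head/rank tradeoff]
\label{thm:trade}
For all $m\ge2$ and $H\ge1$,
\[
 \log_2R^\star(m,H)=O\!\left(\frac mH\log(2H)+H\log^2m\right).
\]
Together with Theorem~\ref{thm:lower}, this gives, for large $m$ and all
$H\le\sqrt m$,
\[
 \Omega\!\left(\frac{m}{H\log^2m}\right)\le\log_2R^\star(m,H)
 \le O\!\left(\frac{m\log^2m}{H}\right).
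\]
\end{theorem}

One coarse head handles candidates whose overlaps differ by more than about
$m/H$.  Each remaining head is responsible for a short window of overlaps.  Its
kernel nearly vanishes \emph{inside} that window, and its values vanish outside.
A candidate outside the window takes almost all the attention and switches the
head off.  If both candidates are inside, the head helps correct the coarse
answer.  These window kernels are polynomials of degree $O(m/H)$ in the overlap
(Appendix~\ref{app:trade}).

\section{The one-head exponent}
\label{sec:one}

The upper bound $2^m$ of \citet{opazo} is the exact rank of the softmax kernel
on the cube.  Min-IP tolerates a small relative error in each entry, and this
removes most of the exponent.

\begin{theorem}[Signed and nonnegative features]
\label{thm:one}
For all sufficiently large $m$:
\begin{enumerate}
 \item[(a)] $R^\star(m,1)\le2^{0.201m}$, with a strictly positive kernel and
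 values $v(z)=z$.
 \item[(b)] A one-head model that is correct at length three and has entrywise
 nonnegative $\phi_Q,\phi_K$ needs at least $2^{0.224m}$ features.
\end{enumerate}
\end{theorem}

Part (a) is within $0.015$ of the lower-bound exponent $c_3$.  By part (b),
positive feature maps such as ELU+1 and FAVOR+ are exponentially far from
optimal on this task.

Each feature in (a) is a random character restricted to a thin Hamming shell
around a random center.  Two quantities determine how many features are needed:
the relative variance of one feature, and its largest relative contribution to
an entry.  They favor different shell radii, and radius $0.3615m$ balances them.
For (b), nonnegative features cannot cancel.  This limits both the size and the
diameter of the set on which a feature is substantial.
Appendix~\ref{app:one} proves both parts.

\section{Related work}

The closest work is \citet{opazo}, to which the task, the model, and the
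one-head weight comparison used in Appendix~\ref{app:nonneg} are due.  We know
of no later improvement of its bounds.  Table~\ref{tab:compare} compares them
with ours.

\begin{table}[ht]
\centering
\caption{Bounds on $(\log_2R)/m$ for Min-IP, up to lower-order terms.  The
length is three unless stated.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & \citet{opazo} & This work\\
\midrule
Fixed $H$, lower & $2^{-O(H\log H)}$ at length $H+2$ & $2^{-O(H)}$\\
Growing $H$, lower & -- & $\Omega(1/(H\log^2m))$\\
Fixed $H$, upper & $1$ & $O(\log(2H)/H)$\\
One head & $[0.186,\,1]$ & $[0.186,\,0.201]$\\
One head, nonnegative features & $\ge0.186$ & $\ge0.224$\\
\bottomrule
\end{tabular}
\end{table}

Clearing attention denominators is also the starting point of the head-count
bounds of \citet{hsu} and \citet{rajaraman}, which measure degree across many
positions.  Our treatment of two positions borrows from communication
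complexity.  The rescaling is that of \citet{forster}, and the approximation of
level averages by polynomials follows \citet{razborov}.  \citet{rs} combined
Forster's method with dual polynomials to bound sign rank.  Our test uses a
polynomial analogue of the classical product of sinc functions \citep{ingham}.
The additional work here is to control the unknown denominator near the
diagonal.

Our random features combine characters, as in \citet{rahimi}, with positive
exponential weights, as in \citet{performer}.  Combinations of this kind have
been used to reduce variance \citep{hybrid,chefs}.  We add a shell cutoff to
obtain a relative guarantee on all entries at once.  \citet{sui} bound the rank
needed to approximate softmax attention in row $\ell_1$ error, a criterion that
does not control ratios between small entries.

\section{Limitations and conclusion}

The length threshold for exponential rank is three for every fixed number of
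heads.  Additional heads reduce the exponent and leave the threshold in place.
These statements concern one layer with affine mixing, and the construction of
Theorem~\ref{thm:trade} uses the model's unrestricted value width and precision.

We do not determine the exact one-head exponent, and for signed features we do
not improve the constant $c_3$.  For fixed $H$, the exponent is known only to lie
between $2^{-O(H)}$ and $O(\log(2H)/H)$.  It would be interesting to know whether
$\sum_h\log(1+r_h)=\Omega(m)$ holds with an absolute constant.

\begin{thebibliography}{99}
\bibitem[Choromanski et~al.(2021a)]{performer}
K.~Choromanski et~al. Rethinking attention with Performers. \emph{ICLR}, 2021.
\bibitem[Choromanski et~al.(2021b)]{hybrid}
K.~Choromanski et~al. Hybrid random features. arXiv:2110.04367, 2021.
\bibitem[Forster(2002)]{forster}
J.~Forster. A linear lower bound on the unbounded error probabilistic
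communication complexity. \emph{J. Comput. Syst. Sci.}, 65:612--625, 2002.
\bibitem[Hsu and Xu(2026)]{hsu}
D.~Hsu and M.~Xu. Attention-based representations for multi-task computation.
arXiv:2608.04243, 2026.
\bibitem[Ingham(1934)]{ingham}
A.~E. Ingham. A note on Fourier transforms. \emph{J. London Math. Soc.},
9:29--32, 1934.
\bibitem[Katharopoulos et~al.(2020)]{katharopoulos}
A.~Katharopoulos, A.~Vyas, N.~Pappas, and F.~Fleuret. Transformers are RNNs:
fast autoregressive transformers with linear attention. \emph{ICML}, 2020.
\bibitem[Kleitman(1966)]{kleitman}
D.~J. Kleitman. On a combinatorial conjecture of Erd\H{o}s.
\emph{J. Combin. Theory}, 1:209--214, 1966.
\bibitem[Likhosherstov et~al.(2022)]{chefs}
V.~Likhosherstov et~al. Chefs' random tables: non-trigonometric random
features. arXiv:2205.15317, 2022.
\bibitem[Loomis(1946)]{loomis}
L.~H. Loomis. A note on the Hilbert transform. \emph{Bull. Amer. Math. Soc.},
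52:1082--1086, 1946.
\bibitem[Opazo(2026)]{opazo}
V.~Opazo. Three tokens force exponential feature rank in nonnegative kernel
attention. arXiv:2608.11427, 2026.
\bibitem[Rahimi and Recht(2007)]{rahimi}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines.
\emph{NIPS}, 2007.
\bibitem[Rajaraman et~al.(2026)]{rajaraman}
R.~Rajaraman, R.~Sundaram, and A.~Tesfaye. The head complexity of Boolean
functions in single-layer attention. arXiv:2609.04046, 2026.
\bibitem[Razborov(2003)]{razborov}
A.~A. Razborov. Quantum communication complexity of symmetric predicates.
\emph{Izv. Math.}, 67:145--159, 2003.
\bibitem[Razborov and Sherstov(2010)]{rs}
A.~A. Razborov and A.~A. Sherstov. The sign-rank of $\mathrm{AC}^0$.
\emph{SIAM J. Comput.}, 39:1833--1855, 2010.
\bibitem[Sui et~al.(2026)]{sui}
Y.~Sui, J.~Zhang, and Y.~Tang. Intrinsic interaction geometry controls the
low-rank complexity of softmax attention. arXiv:2608.28150, 2026.
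\end{thebibliography}

\appendix

\section{The multihead lower bound: complete proof}
\label{app:lower}

Put
\[
 M=4\lfloor m/8\rfloor,\qquad N=M/8,\qquad d=\prod_h(1+r_h),\qquad K=\log(2Md).
\]
We show that no sequence of correct models with $M\to\infty$ satisfies either
\begin{equation}
 \text{(I)}\quad 32^HK=o(M),\qquad\text{or}\qquad\text{(II)}\quad K\log^2M=o(M).
 \label{eq:cases}
\end{equation}
Both $H$ and $n$ may vary along the sequence.  It follows that
$K\ge c'M/\min\{32^H,\log^2M\}$ for an absolute $c'>0$ and all large $M$.  This
bound is much larger than $\log(2M)$, so $\log d\ge K/2$.  Bounded $m$ is covered
by $r_h\ge1$, and Theorem~\ref{thm:lower} follows.

The first three subsections use only $K=o(M)$.  Throughout, $M$ is large and $C$
denotes absolute constants that may change from line to line.

\subsection{Clearing and rescaling the denominators}

Let $\Omega$ be the even-weight strings in $\bits^M$.  Expectations and norms
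refer to the uniform probability measure on $\Omega$ or $\Omega^2$.  For
$x,y,z\in\Omega$, place $(x,\bar x)$ at the query position and $(\bar y,y)$,
$(\bar z,z)$ at two visible source positions.  Fill all other positions with
$(x,\bar x)$, and pad tokens with zeros to $m$ bits.  The self-overlap is $M$, so
the target is $\min\{\Delta(x,y),\Delta(x,z)\}$.

Every contribution other than those of the two sources depends only on $x$.
Split it evenly between the sources.  Suppressing $x$ from the notation, the
prediction becomes
\[
 F(y,z)=\beta+\sum_h\frac{p_{h,1}(y)+p_{h,2}(z)}{q_{h,1}(y)+q_{h,2}(z)}.
\]
Here $q_{h,s}(y)\ge0$ is a linear function, with coefficients depending on $x$,
of $(\phi_{h,s}(y),1)\in\R^{r_h+1}$, where $\phi_{h,s}(y)$ is the key feature at
source $s$.  This formula covers position-dependent maps.

Correctness is a finite system of strict inequalities.  Keeping the numerators
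fixed, we may therefore add a small constant to make every $q_{h,s}$ positive,
and then perturb all $\phi_{h,s}(y)$ slightly.  Tensors of the form
$\bigotimes_h(\phi_h,1)$ span $\R^d$, so the determinant of $d$ such tensors is a
nonzero polynomial in the features.  After a generic perturbation, for each $s$,
any $d$ of the vectors
\[
 u_s(y)=\bigotimes_h(\phi_{h,s}(y),1),\qquad y\in\Omega,
\]
are independent.  Note that $d\le|\Omega|$.

The theorem of \citet{forster} states that for such a family there is an
invertible $A_s$ for which the unit vectors $e_s(y)=A_su_s(y)/\|A_su_s(y)\|$
satisfy $\E\,e_se_s^\top=\mathrm{Id}/d$.  Put $b_s(y)=1/\|A_su_s(y)\|$ and
$\Phi_s=\{y\mapsto\ip{\xi}{e_s(y)}:\xi\in\R^d\}$.  The spaces $\Phi_1,\Phi_2$ do
not depend on $x$, and their elements satisfy $\|f\|_\infty\le\sqrt d\,\|f\|_2$.

For $I\subseteq[H]$, let $f_I$ and $g_I$ be the multiples with mean one of
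\[
 b_1\prod_{h\in I}q_{h,1}\in\Phi_1
 \qquad\text{and}\qquad
 b_2\prod_{h\notin I}q_{h,2}\in\Phi_2.
\]
A positive $f\in\Phi_s$ of mean one has
$\|f\|_2^2\le\|f\|_\infty\le\sqrt d\,\|f\|_2$.  Hence
\begin{equation}
 \|f_I\|_2,\|g_I\|_2\le\sqrt d,\qquad \|f_I\|_\infty,\|g_I\|_\infty\le d.
 \label{eq:norms}
\end{equation}
Let $D$ be the multiple with mean one of
$b_1(y)b_2(z)\prod_h(q_{h,1}(y)+q_{h,2}(z))$.  Expansion gives
\[
 D(y,z)=\sum_I\gamma_If_I(y)g_I(z)\le d^2,\qquad
 \gamma_I>0,\qquad\sum_I\gamma_I=1.
\]
Each term of $FD$ contains at most one numerator $p_{h,s}$.  Thus, for every
constant $t$, there are real functions $a_I,a_I'$ with
\begin{equation}
 (F(y,z)-t)D(y,z)=\sum_I\bigl(f_I(y)a_I(z)+a_I'(y)g_I(z)\bigr).
 \label{eq:slices}
\end{equation}

\subsection{Averages over overlap levels}

For an integer $j$ with $|j|\le N$, \emph{level $j$} is the set of $y$ with
$\Delta(x,y)=M/2+2j$.  It lies in $\Omega$.  Write $\bar f(j)$ for the average of
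$f$ on level $j$, and use the same notation in two variables.  For
$G=(F-M/2-2j_0)D$, correctness and $D>0$ give
\begin{equation}
 \bar G(j_0+j,j_0+j')=\bigl(2\min\{j,j'\}+e_{j,j'}\bigr)\bar D(j_0+j,j_0+j'),
 \qquad|e_{j,j'}|\le\tfrac12.
 \label{eq:corner}
\end{equation}

We now choose $x$ so that each $f\in\Phi_1\cup\Phi_2$ has a real polynomial $P_f$
satisfying
\begin{equation}
 |P_f(\zeta)|\le e^{K/2}\|f\|_2\quad(\zeta\in\mathbb C,\ |\zeta|\le1),\qquad
 |\bar f(j)-P_f(j/N)|\le e^{K/2}2^{-M/4}\|f\|_2\quad(|j|\le N).
 \label{eq:radial}
\end{equation}
On $\Omega$, the characters indexed by a set and by its complement coincide.
Choose from each pair a set of size at most $M/2$.  This gives an orthogonal
decomposition $f=\sum_{i\le M/2}f^{=i}$ by degree.  Let $f$ run over orthonormal
bases of $\Phi_1$ and $\Phi_2$.  The mean over $x$ of $\sum_{f,i}f^{=i}(x)^2$ is
$2d$.  Fix an $x$ at which this sum is at most $2d$.  By Cauchy--Schwarz,
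\[
 \sum_i|f^{=i}(x)|\le\sqrt{2Md}\,\|f\|_2=e^{K/2}\|f\|_2
 \qquad(f\in\Phi_1\cup\Phi_2).
\]

Let $\kappa_i$ be the Krawtchouk polynomial of degree $i$, normalized by
$\kappa_i(0)=1$.  Then $\bar f(j)=\sum_if^{=i}(x)\kappa_i(M/2+2j)$.  We use the
standard identities
\[
 (M-i)\kappa_{i+1}(u)=(M-2u)\kappa_i(u)-i\kappa_{i-1}(u),\qquad
 \sum_{u=0}^M\binom Mu\kappa_i(u)^2=2^M\Big/\binom Mi.
\]
By induction, the first gives $|\kappa_i(u)|\le1$ for $i\le M/4$ and all complex
$u$ with $|M-2u|\le M/2$.  For $M/4<i\le M/2$ and integers $u\in[M/4,3M/4]$, the
second gives $\kappa_i(u)^2\le2^M/\binom M{M/4}^2\le2^{-M/2}$.  Therefore
\eqref{eq:radial} holds with
$P_f(\zeta)=\sum_{i\le M/4}f^{=i}(x)\kappa_i(M/2+2N\zeta)$.

\subsection{Counting zeros}

Write $P_I=P_{f_I}$ and $Q_I=P_{g_I}$.  Let $P=P_f$ be any of these $2^{H+1}$
polynomials.  By \eqref{eq:norms}, $|P|\le e^K$ on the unit disc, and its error in
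\eqref{eq:radial} is at most $e^K2^{-M/4}$.

Hoeffding's inequality bounds the measure of
$\{y\in\Omega:|\Delta(x,y)-M/2|>M/8\}$ by $4e^{-M/32}$.  Since $f\le d$, this set
contributes $o(1)$ to $\E f=1$.  Thus $\bar f(j)\ge1-o(1)$ for some $|j|\le N/2$,
and $P(\zeta_0)\ge1/2$ at $\zeta_0=j/N$.

Let $Z$ be the multiset of zeros of $P$ in $|\zeta|\le3/4$.  Each corresponding
Blaschke factor has modulus at most $10/11$ at $\zeta_0$.  The maximum principle
gives $1/2\le e^K(10/11)^{|Z|}$, so $|Z|\le CK$.  On $|\zeta|<3/4$, write
\[
 P(\zeta)=e^{\ell(\zeta)}\prod_{a\in Z}(\zeta-a)
\]
with $\ell$ holomorphic.  The maximum principle for $P/\prod_a(\zeta-a)$ on the
unit disc gives $\re\ell\le K+|Z|\log4$.  Also
$\re\ell(\zeta_0)\ge-(1+|Z|)\log2$.  Harnack's inequality and its gradient form,
applied to $K+|Z|\log4-\re\ell$, now yield
\begin{equation}
 |Z|\le CK,\qquad|\re\ell|,\ |\ell'|\le CK\quad\text{on }|\zeta|\le\tfrac12.
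 \label{eq:factor}
\end{equation}
Since $\int_{-1/2}^{1/2}\bigl|\log|t-a|\bigr|\,dt\le C$ for $|a|\le1$, we obtain
\begin{equation}
 \int_{-1/2}^{1/2}\bigl|\log|P(t)|\bigr|\,dt\le CK.
 \label{eq:logint}
\end{equation}

\subsection{Few heads: a flat window}

Assume case (I) of \eqref{eq:cases}.  Put $L=2^H$ and $k=2L+1$.  Since
$L^5K=o(N)$, we can choose $\Lambda$ with $LK=o(\Lambda)$ and
$\Lambda=o(N/k^4)$.

Call a real $t$ \emph{bad for $P$} if $t\in Z$ or
$\bigl|\sum_{a\in Z}\re\frac1{t-a}\bigr|>\Lambda$.  The weak-type inequality of
\citet{loomis} states that, for a finite positive measure $\mu$ on $\R$, the set
where $\bigl|\mathrm{p.v.}\!\int(t-s)^{-1}d\mu(s)\bigr|>\Lambda$ has length at
most $C\mu(\R)/\Lambda$.  Each function $\re\frac1{t-a}$ is this transform of a
point mass or a Cauchy distribution.  The bad set therefore has length
$O(K/\Lambda)$.  It has $O(K)$ components, because the sum is a real rational
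function of degree $O(K)$.

Let $\delta=(3k^2+1)/N$.  The points $t\in[-1/4,1/4]$ for which $[t,t+\delta]$
meets one of the $2L$ bad sets have total length $O(LK/\Lambda+LK\delta)=o(1)$.
By \eqref{eq:logint}, those at which some $|P(t)|<2^{-M/8}$ have length
$O(LK/M)=o(1)$.  Fix $t$ outside both sets.

On $[t,t+\delta]$, each $\log|P|$ varies by at most
$(\Lambda+CK)\delta=o(k^{-2})$.  The error $e^K2^{-M/4}$ is also $o(k^{-2})$
relative to $|P(t)|$.  Put $j_0=\lceil Nt\rceil$.  Every $\bar f_I$ and
$\bar g_I$ is then constant up to a factor $1+o(k^{-2})$ on the levels
$j_0,\ldots,j_0+3k^2$, uniformly in $I$.  The same holds for $\bar D$, whose
terms are positive.

Consider the matrix
\[
 B_{i,i'}=\frac{\bar G(j_0+3ki,\,j_0+3ki')}{\bar D(j_0,j_0)},
 \qquad0\le i,i'\le k.
\]
By \eqref{eq:slices}, its rank is at most $2L$.  By \eqref{eq:corner}, its
entries are within one of $6k\min\{i,i'\}$.  Take differences of consecutive rows
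and then of consecutive columns.  The result is a $k\times k$ matrix equal to
$6k\,\mathrm{Id}$ plus a matrix with entries of modulus at most four.  The latter
has operator norm at most $4k$, so the result has rank $k>2L$.  This contradiction
excludes case (I).

\subsection{Many heads: controlling the denominator}

Assume case (II).  There may now be too many polynomials to flatten one at a
time, so we control their weighted sum.

\paragraph{Choosing a center.}
In the factorization of $P$, replace each $a\in Z$ in the upper half-plane by its
conjugate.  Call the resulting zeros $\tilde a$ and the resulting function
$\tilde P$.  It has the same modulus as $P$ at real points.  Define
\[
 \Theta(\zeta)=\sum_I\gamma_I|\tilde P_I(\zeta)\tilde Q_I(\zeta)|.
\]
By \eqref{eq:factor}, $\Theta\le e^{CK}$ on $|\zeta|\le1/2$.  By
\eqref{eq:logint} and Jensen's inequality, its mean on $[-1/8,1/8]$ is at least
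$e^{-CK}$.

Consider the rectangle $\zeta=t+\ii\tau$ with $|t|\le1/4$ and $0\le\tau\le1/4$,
and put $\varphi(\zeta)=\re(\zeta^2-\ii\zeta)=t^2+\tau-\tau^2$.  Then
$\varphi\ge1/16$ on the three nonreal sides, and $\varphi\le1/64$ on
$[-1/8,1/8]$.  The function $\Theta e^{-C_0K\varphi}$ is a sum of moduli of
holomorphic functions, so it attains its maximum on the boundary.  For a large
enough absolute $C_0$, the maximum is at a real point $t_0\in[-1/4,1/4]$.  With
$\Theta_0=\Theta(t_0)$, we get
\begin{equation}
 \Theta_0\ge e^{-CK},\qquad
 \Theta(t_0+\ii\tau)\le\Theta_0e^{CK\tau}\quad(0\le\tau\le\tfrac14).
 \label{eq:center}
\end{equation}

\paragraph{Growth away from the center.}
We claim that there is an absolute $C_1\ge1$ such that, for $0<s\le1/4$ and all
complex $\zeta,\zeta'$ within distance $s$ of $t_0$,
\begin{equation}
 \sum_I\gamma_I|P_I(\zeta)Q_I(\zeta')|\le\Theta_0\,e^{C_1Ks\log(1/s)}.
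 \label{eq:growth}
\end{equation}
For $s\ge1/128$, this follows from $|P_I|,|Q_I|\le e^K$ and \eqref{eq:center}.
Otherwise let $\tau_l=2^{l+4}s$ for $1\le l\le J$, where $J$ is maximal with
$\tau_J\le1/4$.  Set $\pi_l=2^{-l}$ for $l<J$ and $\pi_J=2^{1-J}$.  Then
$\sum_l\pi_l=1$ and $\sum_l\pi_l\tau_l\le Cs\log(1/s)$.  For every $\varrho\ge0$,
\begin{equation}
 \log(\varrho+s)\le16s+\sum_l\pi_l\log\max\{\varrho,\tau_l\}.
 \label{eq:onezero}
\end{equation}
Indeed, if $\varrho\le16s$, then every $\tau_l\ge\varrho+s$.  If
$\varrho>\tau_J/2$, then $\varrho>1/16$ and $\log(1+s/\varrho)\le16s$.  In the
remaining case, the first $l$ with $\tau_l\ge2\varrho$ has $\tau_l<4\varrho$, so
$\pi_l\ge16s/\tau_l>4s/\varrho$.  The sum is then at least
$\log\varrho+\pi_l\log2\ge\log\varrho+s/\varrho$.

Apply \eqref{eq:onezero} to each $a\in Z$ with $\varrho=|t_0-a|$.  We have
$|\zeta-a|\le\varrho+s$.  Since $\tilde a$ lies in the closed lower half-plane,
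$|t_0+\ii\tau_l-\tilde a|\ge\max\{\varrho,\tau_l\}$.  Summing over $Z$ and using
the bounds on $|Z|$ and $\ell'$ in \eqref{eq:factor} gives
\[
 |P(\zeta)|\le e^{CKs\log(1/s)}\prod_l|\tilde P(t_0+\ii\tau_l)|^{\pi_l}.
\]
Use this for $P_I$ at $\zeta$ and for $Q_I$ at $\zeta'$.  By H\"older's
inequality in $I$, the left side of \eqref{eq:growth} is at most
$e^{CKs\log(1/s)}\prod_l\Theta(t_0+\ii\tau_l)^{\pi_l}$.  Now \eqref{eq:center}
proves the claim.

\paragraph{Returning to levels.}
Let $j_0$ be an integer nearest to $Nt_0$, and put
\[
 \varepsilon=\frac{C_1K\log N}{N},\qquad
 E(j,j')=\frac{\bar D(j_0+j,j_0+j')}{\Theta_0}\quad(|j|,|j'|\le N/5).
\]
Then $\varepsilon\log N\to0$ by (II), and $\varepsilon N/K\to\infty$.  By
\eqref{eq:radial} and \eqref{eq:center}, $E(j,j')$ differs by $o(1)$, uniformly,
from $\Theta_0^{-1}$ times the left side of \eqref{eq:growth} at
$\zeta=(j_0+j)/N$, $\zeta'=(j_0+j')/N$.  Taking $s=(1+\max\{|j|,|j'|\})/N$ gives
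\begin{equation}
 0<E(j,j')\le2e^{\varepsilon(|j|+|j'|)}.
 \label{eq:tails}
\end{equation}
Next take $s=1/(\varepsilon N)$.  The $\ell_1$-valued holomorphic map
$(\zeta,\zeta')\mapsto(\gamma_IP_I(\zeta)Q_I(\zeta')/\Theta_0)_I$ has norm at
most $e$ on the bidisc of radius $s$ about $(t_0,t_0)$, and norm one at its
center.  By Cauchy's estimate, it changes by $O(\varepsilon)$ when each variable
moves at most $4/N$ from the center.  Hence
\begin{equation}
 E(j,j')=1+o(1)\qquad(|j|,|j'|\le3).
 \label{eq:flat}
\end{equation}

\subsection{Many heads: a test for the corner}

Let $\omega_0$ take the values $1,-2,1$ at $-3,0,3$ and vanish elsewhere.  We
construct $\omega$, supported on the integers $|j|\le N/5$, such that
\begin{equation}
 \sum_j\omega(j)p(j)=0\quad(\deg p\le\varepsilon N),\qquad
 \sum_j|\omega(j)-\omega_0(j)|(1+|j|)e^{\varepsilon|j|}=o(1).
 \label{eq:test}
\end{equation}
Choose an integer $\sigma\to\infty$ with $\sigma\varepsilon\log N\to0$, and put
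$T=\lfloor N/(5\sigma)\rfloor$.  Then $\varepsilon N\log N=o(T)$.

\paragraph{A decaying multiplier.}
For odd $a$, define the polynomial $S_a$ of degree $a-1$ by
$S_a(N\sin\theta)=\sin(a\theta)/(a\sin\theta)$.  It satisfies $S_a(0)=1$ and
$|S_a(t)|\le\min\{1,N/(a|t|)\}$ on $[-N,N]$.  Let $a_0$ be the least odd integer
at least $T/2$.  For $1\le i\le\varepsilon N$, let $a_i$ be the least odd integer
at least $3\varepsilon N/i$.  The product $Y=\prod_{i\ge0}S_{a_i}$ has degree at
most $T/2+O(\varepsilon N\log N)\le T$.  Each factor with
$1\le i\le\varepsilon|t|$ has modulus at most $1/3$ at $t$, so
\[
 |Y(t)|\le\min\Bigl\{1,\frac{6N}{T|t|}e^{-\varepsilon|t|}\Bigr\}
 \qquad(|t|\le N).
\]
Since $Y(0)=1$, Bernstein's derivative inequality gives
$Y(\pm3)=1+O(T/N)=1+o(1)$.

\paragraph{A divided difference.}
Put $\Pi(t)=\prod_{i=1}^T(1-t^2/(i\sigma)^2)$ and $W(t)=t(t^2-9)\Pi(t)$.  Define
$\omega(j)=18Y(j)/W'(j)$ at the $2T+3$ simple zeros of $W$, and $\omega=0$
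elsewhere.  The weights $1/W'(j)$ annihilate polynomials of degree at most
$2T+1$, which proves the first part of \eqref{eq:test}.

We have $\omega(0)=-2$ and $\omega(\pm3)=Y(\pm3)/\Pi(3)=1+o(1)$.  At
$t=\pm i\sigma$, the derivative of $t\Pi(t)$ has modulus
$(T+i)!\,(T-i)!/T!^2\ge1$.  Therefore
$|\omega(\pm i\sigma)|\le Ci^{-3}\sigma^{-2}e^{-\varepsilon i\sigma}$.  These
points contribute $O(1/\sigma)$ to the second sum in \eqref{eq:test}, as required.

\paragraph{The contradiction.}
With $G=(F-M/2-2j_0)D$, set
\[
 \Gamma=\Theta_0^{-1}\sum_{j,j'}\omega(j)\omega(j')\,\bar G(j_0+j,j_0+j').
\]
By \eqref{eq:corner}, \eqref{eq:tails}, and \eqref{eq:test}, replacing $\omega$
by $\omega_0$ changes $\Gamma$ by $o(1)$.  Since
$\sum_{j,j'}\omega_0(j)\omega_0(j')\min\{j,j'\}=6$ and $\sum_j|\omega_0(j)|=4$,
Equation~\eqref{eq:flat} gives
\[
 \Gamma\ge2\cdot6-\tfrac12\cdot4^2-o(1)=4-o(1).
\]

On the other hand, define $\psi:\Omega\to\R$ by
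$\E[\psi f]=\sum_j\omega(j)\bar f(j_0+j)$ for all $f$.  Then $\|\psi\|_1\le5$ and
$\Gamma=\Theta_0^{-1}\E[(\psi\otimes\psi)G]$.  For $f\in\Phi_1\cup\Phi_2$,
truncate the Taylor series of $P_f$ at degree $\lfloor\varepsilon N\rfloor$.  All
points $(j_0+j)/N$ in use lie in $[-1/2,1/2]$, where Cauchy's estimate bounds the
truncation error by $2^{1-\varepsilon N}e^{K/2}\|f\|_2$.  The test annihilates the
truncation, so
\[
 |\E[\psi f]|\le\eta\|f\|_2,\qquad
 \eta=5e^{K/2}\bigl(2^{1-\varepsilon N}+2^{-M/4}\bigr).
\]
Thus the orthogonal projection $\psi_s$ of $\psi$ onto $\Phi_s$ has
$\|\psi_s\|_1\le\|\psi_s\|_2\le\eta$.  By \eqref{eq:slices}, $G$ is orthogonal to
$(\psi-\psi_1)\otimes(\psi-\psi_2)$.  Correctness gives
$\|G\|_\infty\le(M+1)d^2$.  Consequently
\[
 |\Gamma|\le\Theta_0^{-1}(10\eta+\eta^2)\|G\|_\infty
 \le e^{CK}(10\eta+\eta^2)=o(1),
\]
because $K=o(\varepsilon N)$ and $K=o(M)$.  This excludes case (II) and completes
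the proof of Theorem~\ref{thm:lower}.\qed

\section{The multihead construction: complete proof}
\label{app:trade}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Unused heads receive rank one and zero readout.  If $H<8$ or $H>m$, the
$2^m$-feature head of \citet[Theorem~1]{opazo} already meets the bound.  Otherwise
put
\[
 b=\lfloor H/4\rfloor\ge2,\qquad k=\lceil m/b\rceil,\qquad
 \ell=b\lceil\log_2(4m)\rceil.
\]
Fix a query $x$ and let $w=|x|$.  Kernels and scalar values will be functions of
the overlap $u\in\{0,\ldots,w\}$.  Call a token \emph{active} if $u<w$.  At length
at most three, there are at most two active tokens.  We compute outputs in the
limit $\epsilon\downarrow0$.

\paragraph{The coarse head.}
Use kernel $(w-u)^\ell+\epsilon$ and value $u$.  With at most one active token,
the limiting output is exact.  With two, it is the mean of their overlaps under
the weights $\pi_0(u)=(w-u)^\ell$.  If the overlaps differ by at least $k$, the
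weight ratio is at least $(1+1/b)^\ell\ge4m$, so the error is at most $1/4$.

\paragraph{Window heads.}
Let $W\subseteq\{0,\ldots,w-1\}$, and let $\pi$ be a positive function on $W$.
Choose a polynomial $J$ of degree at most $|W|$ with $J=\sqrt\pi$ on $W$ and
$J(w)=0$.  Use the positive kernel
\[
 (w-u)\prod_{a\in W}(u-a)^2+\epsilon J(u)^2+\epsilon^2
\]
and the value $u\mathbf 1_W(u)$.  If active tokens exist and all their overlaps
lie in $W$, the output tends to their $\pi$-weighted mean.  Otherwise it tends to
zero.  Let $C_W$ be the output for $\pi(u)=(4m)^{-u}$ minus the output for
$\pi=\pi_0$.  This takes two heads, and $C_W\to0$ if at most one token is active.

\paragraph{Combining the heads.}
For $1\le i\le b$, let $B_i$ be the integers in $[(i-1)k,ik)\cap[0,w)$.  Add
\[
 \sum_{i=1}^{b-1}C_{B_i\cup B_{i+1}}-\sum_{i=2}^{b-1}C_{B_i}
\]
to the coarse output.  This uses $1+2(2b-3)\le H$ heads in all.  If two active
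overlaps lie in equal or adjacent blocks, the signed number of windows containing
both is one.  The total then tends to their mean under the weights $(4m)^{-u}$,
which is within $1/4$ of the minimum.  Otherwise all corrections tend to zero and
the coarse head has error at most $1/4$.  There are finitely many inputs, so some
$\epsilon>0$ gives error below $1/2$ on all of them.

For each $x$, a polynomial of degree $\kappa$ in $\ip{x}{y}$ is a linear
combination of the $\sum_{i\le\kappa}\binom mi$ multilinear monomials in $y$ of
degree at most $\kappa$.  These monomials serve as key features.  Window heads
have $\kappa\le4k+1=O(m/H)$, so $\log r_h=O((m/H)\log(2H))$.  The coarse head has
$\log r_h\le\ell\log(m+1)=O(H\log^2m)$.  Summing the $H$ ranks proves the theorem.
\end{proof}

\section{One-head bounds: complete proofs}
\label{app:one}

Put $\rho_0=2^{-1/5}$.

\subsection{Relative approximation by shell features}

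We first prove the following for some fixed $\rho<\rho_0$.  For every $\eta>0$
and all large $m$, there is a matrix $A$ of rank at most $2^{0.2009m}m^{O(1)}$ with
\begin{equation}
 \bigl|A_{x,y}\,\rho^{-\Delta(x,y)}-1\bigr|\le\eta\qquad(x,y\in\bits^m).
 \label{eq:relative}
\end{equation}
Define $t_1,\tau\in(0,1)$ by $2t_1/(1+t_1^2)=\rho$ and $2\tau/(1+\tau^2)=\rho^2$.

\paragraph{One random feature.}
Fix $t\in[t_1,1]$, $\delta\in(0,1/2]$, and a small $\epsilon>0$.  Let
$\chi(s)=\max\{0,1-|s-\delta|/\epsilon\}$.  Draw $w\in\bits^m$ uniformly.
Independently draw $\xi\in\bits^m$ with independent bits satisfying
$\E(-1)^{\xi_i}=\rho(1+t^2)/(2t)\le1$.  Define
\[
 f(x)=\Bigl(\frac2{1+t^2}\Bigr)^{m/2}t^{\Delta(x,w)}\,
 \chi\Bigl(\frac{\Delta(x,w)}m\Bigr)(-1)^{\ip{\xi}{x}},\qquad
 Z_{x,y}=\frac{f(x)f(y)}{\rho^{\Delta(x,y)}}.
\]
For every $\theta>0$, independence of the coordinates gives
\begin{equation}
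 \E\,\theta^{\Delta(x,w)+\Delta(y,w)}
 =\Bigl(\frac{1+\theta^2}2\Bigr)^m
  \Bigl(\frac{2\theta}{1+\theta^2}\Bigr)^{\Delta(x,y)}.
 \label{eq:mgf}
\end{equation}
Hence $\E Z_{x,y}$ is the expected product of the two cutoffs under the law of $w$
proportional to $t^{\Delta(x,w)+\Delta(y,w)}$.  Under this law the bits of $w$ are
independent.  They are uniform where $x,y$ differ, and elsewhere they differ from
$x$ with probability $t^2/(1+t^2)$.  Chebyshev's inequality gives, uniformly in
$x,y$,
\begin{equation}
 \E Z_{x,y}=\chi\bigl(\mu_t(\Delta(x,y)/m)\bigr)^2+o(1),\qquad
 \mu_t(s)=\frac s2+\frac{(1-s)t^2}{1+t^2}.
 \label{eq:mean}
\end{equation}

Put $a=2t^{2\delta}/(1+t^2)$.  If $Z_{x,y}\ne0$, both $\Delta(x,w)$ and
$\Delta(y,w)$ are within $\epsilon m$ of $\delta m$.  In that case
$|f(x)f(y)|\le a^m2^{O(\epsilon m)}$ and $\Delta(x,y)\le2(\delta+\epsilon)m$.
Markov's inequality and \eqref{eq:mgf} with $\theta=\tau$ give
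\[
 \Pr[Z_{x,y}\ne0]\le\tau^{-2(\delta+\epsilon)m}
 \Bigl(\frac{1+\tau^2}2\Bigr)^m\rho^{2\Delta(x,y)}.
\]
Therefore $|Z_{x,y}|\le2^{(U+O(\epsilon))m}$ and
$\E Z_{x,y}^2\le2^{(V+O(\epsilon))m}$, where
\[
 U=\log_2a-2\delta\log_2\rho,\qquad
 V=2\log_2a-2\delta\log_2\tau+\log_2\frac{1+\tau^2}2.
\]

\paragraph{Parameters for each distance.}
We show that every $s\in[0,1]$ admits $t,\delta$ with $\mu_t(s)=\delta$ and
$U,V<0.2007$.  Let $\delta_0=0.3615$.  The weighted AM--GM inequality gives
$\log_2a\le1-H_2(\delta)$.  At $\rho=\rho_0$,
\[
 1-H_2(\delta_0)<0.05609,\qquad t_1=0.583\ldots,\qquad\tau=0.4586\ldots,\qquad
 \log_2\tau<-1.12457,
\]
and $\log_2((1+\tau^2)/2)=\log_2\tau+0.4$.  So for $\delta=\delta_0$ and any $t$,
\[
 U<0.05609+0.4\cdot0.3615<0.2007,\qquad
 V<0.11218+0.4-0.277\cdot1.12457<0.2007.
\]
Also $t_1<\rho$ and $t_1^2<\tau$.  Fix $\rho<\rho_0$ close enough to preserve these
strict inequalities.

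If $\mu_{t_1}(s)\le\delta_0$, take $\delta=\delta_0$.  A suitable $t\in[t_1,1]$
exists because $\mu_1(s)=1/2$.  Otherwise take $t=t_1$ and
$\delta=\mu_{t_1}(s)>\delta_0$.  At $t=t_1$, both $U$ and $V$ decrease in
$\delta$, since $t_1<\rho$ and $t_1^2<\tau$.  The bounds therefore persist.  Fix
$\epsilon$ so small that $|Z_{x,y}|$ and $\E Z_{x,y}^2$ are at most $2^{0.2008m}$
for all these choices.

\paragraph{Sampling.}
The choice made for $s$ gives a continuous function $\chi(\mu_t(\cdot))^2\ge0$
that equals one at $s$.  By compactness, finitely many choices, independent of
$m$, give functions whose sum $B$ is positive on $[0,1]$.  For each of them,
average $\lceil2^{0.2009m}\rceil$ independent copies of the rank-one matrix
$(f(x)f(y))_{x,y}$.  By Bernstein's concentration inequality, the empirical mean
of $Z_{x,y}$ misses its expectation by more than $1/m$ with probability
$\exp(-\Omega(2^{0.0001m}/m^2))$.  Take a union bound over the $4^m$ pairs and the
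finitely many choices.  By \eqref{eq:mean}, for some outcome the sum $A'$ of these
averages satisfies
\[
 A'_{x,y}\,\rho^{-\Delta(x,y)}=B(\Delta(x,y)/m)+o(1)\qquad\text{for all }x,y.
\]
Choose a fixed polynomial $p$ with $|pB-1|\le\eta/2$ on $[0,1]$, and set
$A_{x,y}=p(\Delta(x,y)/m)A'_{x,y}$.  The distance matrix has rank at most $m+1$,
so this entrywise product multiplies the rank by at most $m^{O(1)}$.  This proves
\eqref{eq:relative}.

\subsection{From the approximation to a head}

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
Every integer $g\ge2$ satisfies $g-1\le4^{g/5}=\rho_0^{-2g}$.  This is checked
directly for $g\le6$ and then follows by induction, since $6/5<4^{1/5}$.  Because
$\rho<\rho_0$, we can fix $0<\eta<1$ with
\begin{equation}
 (g-1)\rho^{2g}\,\frac{1+\eta}{1-\eta}<1\qquad\text{for all integers }g\ge0.
 \label{eq:gap}
\end{equation}
Take $A$ from \eqref{eq:relative}.  Since
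$\Delta(x,\bar y)=m-|x|-|y|+2\ip{x}{y}$, the entry
$\rho^{|x|+|y|-m}A_{x,\bar y}$ equals $\rho^{2\ip{x}{y}}$ up to a factor in
$[1-\eta,1+\eta]$.  For $\theta>0$, define the positive kernel
\[
 \alpha(x,y)=\bigl(|x|-\ip{x}{y}+\theta\bigr)\,\rho^{|x|+|y|-m}A_{x,\bar y}.
\]
Its rank is at most $(m+1)\operatorname{rank}A\le2^{0.201m}$ for large $m$.

On an input of length at most three, let $e\ge0$ be the attention-weighted mean
overlap minus the minimum overlap.  If all overlaps equal $|x|$, then $e=0$.
Otherwise consider $\theta=0$.  The self token has weight zero, and a minimizer
has some weight $b>0$.  If there is a third token, let its overlap exceed the
minimum by $g$.  Its weight $b'$ is at most $b\rho^{2g}(1+\eta)/(1-\eta)$.  By
\eqref{eq:gap}, $(g-1)b'<b$, so $e=gb'/(b+b')<1$.  With no third token, $e=0$.

By continuity and finiteness, there are $\theta,\theta'>0$ for which
$0\le e\le1-2\theta'$ on all these inputs.  Use $v(y)=y$, readout vector $x$, and
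bias $\theta'-1/2$.  The error is $e+\theta'-1/2\in(-1/2,1/2)$.
\end{proof}

\subsection{Nonnegative features}
\label{app:nonneg}

\begin{proof}[Proof of Theorem~\ref{thm:one}(b)]
We first recall the weight comparison of \citet{opazo}.  Let
$\ip{x}{z}-\ip{x}{y}=g\ge2$, and put $q_y=\alpha(x,y)+\alpha(x,x)/2$ and likewise
$q_z$.  The prediction on $(x,y,z)$ is the mean of the predictions on $(x,y,y)$
and $(x,z,z)$ with weights $q_y,q_z$.  Correctness gives
$-q_y/2+(g-1/2)q_z<(q_y+q_z)/2$.  Thus $q_y>(g-1)q_z$, and hence
$\alpha(x,y)>(g-1)\alpha(x,z)$.

Use $M=2\lfloor m/2\rfloor$ coordinates.  Greedy packing gives a set $\mathcal G$
of $T\ge2^M/M^{O(1)}$ strings of weight $M/2$ with pairwise distances at least
ten.  For distinct $x,y\in\mathcal G$, we have $\ip{x}{\bar x}=0$ and
$\ip{x}{\bar y}=\Delta(x,y)/2$.  Connect these overlaps by
$\lfloor\Delta(x,y)/10\rfloor$ gaps of at least five, each giving a factor greater
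than four.  It follows that $\alpha(x,\bar x)>0$ and
\[
 C_{x,y}:=\frac{\alpha(x,\bar y)}{\alpha(x,\bar x)}\le4\rho_0^{\Delta(x,y)}
 \qquad(x,y\in\mathcal G).
\]

Now use the nonnegative features to write $C_{x,y}=\sum_{i=1}^rf_i(x)g_i(y)$ with
$f_i,g_i\ge0$.  We may assume $r\le2^M$.  Put $p_i(x)=f_i(x)g_i(x)$.  Then
$\sum_ip_i(x)=1$, and Cauchy--Schwarz gives
\begin{equation}
 \sum_i\sqrt{p_i(x)p_i(y)}\le\sqrt{C_{x,y}C_{y,x}}\le4\rho_0^{\Delta(x,y)}.
 \label{eq:affinity}
\end{equation}
The terms $p_i(x)<1/(2r)$ have total mass at most $T/2$.  By dyadic pigeonholing,
there are $\theta,\sigma>0$ and $J\subseteq[r]$ such that the sets
$R_i=\{x:\theta\le p_i(x)<2\theta\}$ for $i\in J$ have sizes in
$[\sigma,2\sigma)$, and
\begin{equation}
 |J|\,\sigma\theta=\Omega(T/M^2).
 \label{eq:mass}
\end{equation}
Summing \eqref{eq:affinity} over $x,y\in\mathcal G$ gives
$|J|\sigma^2\theta\le4T(1+\rho_0)^M$.  Hence $\sigma\le O(M^2)(1+\rho_0)^M$.

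Fix $i\in J$ and write the diameter of $R_i$, which is even, as $2\delta M$.
Applying \eqref{eq:affinity} to a farthest pair gives
$\theta\le4\cdot2^{-0.4\delta M}$.  The theorem of \citet{kleitman} states that a
subset of $\bits^M$ of diameter at most $2k<M$ has at most
$\sum_{j\le k}\binom Mj$ elements.  Thus $\sigma\le2^{H_2(\delta)M}$, which also
holds trivially for $\delta=1/2$.  Since $r\ge|J|$, Equation~\eqref{eq:mass} yields
\[
 \frac{\log_2r}{M}\ge1+0.4\delta-\min\{H_2(\delta),\ \log_2(1+\rho_0)\}-o(1).
\]
Both $\log_2(1+\rho_0)$ and $H_2(0.319)$ are below $0.9035$, and
$0.4\delta-H_2(\delta)$ decreases on $[0,0.319]$.  On either side of
$\delta=0.319$, the right side is therefore at least
$1+0.1276-0.9035-o(1)=0.2241-o(1)$.
\end{proof}

\end{document}
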